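# Distributed Identification with Binary-Valued Observations under Dependent Sensor Noises: Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how fast a network of binary sensors can identify a parameter when the noises of different sensors may be dependent. The parameter and the regressors are bounded. The noises are independent over time and have one known marginal density, which is positive and Lipschitz on the working range. We construct a distributed recursive algorithm that gives extra weight to disagreements between neighboring bits. Suppose that all sensors are known to share the same noise, and that two neighbors with different thresholds have sufficiently rich regressors. Then the mean square error is $O(1/(t\log t))$ for regressors with bounded densities, and $O(1/t^2)$ under a synchronizing feedback. The expected accumulated regrets are $O(\log\log t)$ and $O(1)$, respectively. No estimator improves either error order under any joint noise law. Matching bounds are also given for nearly common noise. For common noise and i.i.d. regressors with a continuous density, the optimal limit law is determined and is attained on the complete graph.

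**Keywords** Binary-valued observations, common noise, distributed parameter estimation, minimax rate, recursive projection.

## 1 Introduction

Sensors that operate in one environment are often exposed to the same disturbance, such as an ambient field or a fluctuating reference voltage. Accurate sensors can remove it by subtracting their readings. Binary sensors cannot, because the disturbance enters before the comparison with the threshold. It is therefore not clear how much a binary network can gain from dependence among its noises.

Identification with binary observations was studied in [1], and a recursive projection algorithm was given in [2]. Zhang, Zhao and Guo [3] treated non-persistent excitation with a matrix-weighted projection. Wang, Zhao and Zhang [4] combined this projection with the fusion rule of Xie, Zhang and Guo [5]. They obtained logarithmic regret, and convergence under a cooperative excitation condition. Guo and Zhang [6] extended that approach to tampered bits with independent sensor noises. For one sensor, two-step recursions attain the Cramér–Rao bound (see [7] and its references). With bounded regressors, none of these squared-error bounds is of smaller order than $1/t$.

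The noise assumption in [4] prescribes the distribution at each sensor but leaves the joint distribution free, and the algorithm there uses only the marginals. This suggests our question: *over all joint laws with the prescribed marginals, what is the fastest possible identification, and can a distributed recursion achieve it?*

Several related ideas are known. One-bit estimation in a correlated Gaussian field was considered in [8]. Common randomness reduces the variance of differences in simulation [9] and improves distributed quantization [10]. Discordant binary pairs remove a shared effect in panel data [11]. The normalizations $\sqrt{t\log t}$ and $t$ are classical for densities with a linear zero and with a jump [12, 13]. To our knowledge, these works do not answer the question above. The contributions of this paper are as follows.

- We propose a distributed algorithm that uses only an upper bound $\varepsilon$ on the discordance of neighboring noises. For arbitrary bounded feedback regressors it satisfies bounds of the form given in [4], with a larger information matrix. Under common noise it can converge even when the smallest eigenvalue of the network Gram matrix stays bounded.
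- Under the richness conditions in Assumptions 5 and 6, its mean square errors are, respectively,
$$O\Big(\frac{1}{t\log(2+\min\{t,1/\varepsilon\})}\Big)\qquad\text{and}\qquad O\Big(\frac{\varepsilon}{t}+\frac1{t^2}\Big),$$
uniformly in $\varepsilon$. Both orders are minimax optimal. For $\varepsilon=0$ the lower bounds hold under every joint law, so no form of dependence gives a better order than common noise.
- For common noise and i.i.d. regressors that have a continuous density and satisfy Assumption 5, the information grows like $t\log t$ times an explicit sum over pairs of sensors. A second recursion recovers exactly the terms belonging to the edges of the graph.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 works out two examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Some Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q^2=x^{\rm T}Qx$, and $I_{\{\cdot\}}$ for an indicator.

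The $n\ge2$ sensors communicate over an undirected graph $\mathcal G$ with a symmetric stochastic weight matrix $\mathcal A=(a_{ij})$, where $a_{ii}>0$. Put $\mathcal N_i=\{j:a_{ij}>0\}$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on the fixed data in the assumptions, but not on time, the true parameter, the joint noise law or $\varepsilon$.

### 2.2 Observation Model

Sensor $i$ obeys
$$y_{k+1,i}=\varphi_{k,i}^{\rm T}\theta+d_{k+1,i},\qquad s_{k+1,i}=I_{\{y_{k+1,i}\le C_i\}},\qquad k\ge0, \tag{1}$$
where $\theta\in\mathbb R^m$ is unknown and the thresholds $C_i$ are fixed and known.

Let $\Phi_k\in\mathbb R^{mn}$ stack the regressors, and let $S_{k+1}$ stack the bits. The history observed before $\Phi_k$ is $\mathcal H_k=\sigma(\Phi_l,S_{l+1}:l<k)$. Define
$$u_{k,i}(\eta)=C_i-\varphi_{k,i}^{\rm T}\eta,\qquad \Delta_{k,ij}=\varphi_{k,i}-\varphi_{k,j},\qquad \gamma_{k,ij}(\eta)=u_{k,i}(\eta)-u_{k,j}(\eta).$$

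**Assumption 1** The parameter lies in a known compact convex set $\Omega$ with nonempty interior.

**Assumption 2** The regressors are adapted to a filtration $\{\mathcal F_k\}$, and $\|\varphi_{k,i}\|\le\overline\varphi$ for a constant $\overline\varphi$.

Fix a compact interval $\mathcal I$ containing $C_i-\varphi^{\rm T}\eta$ for all $i$, $\|\varphi\|\le\overline\varphi$ and $\eta\in\Omega$.

**Assumption 3** The vector $(d_{k+1,1},\dots,d_{k+1,n})$ is $\mathcal F_{k+1}$-measurable, is independent of $\mathcal F_k$, and has law $\mu$. Every marginal has the same known distribution function $F$, with density $f\le\overline f$. On $\mathcal I$ we have $0<F<1$ and $f\ge\underline f>0$, and $f$ is Lipschitz there with constant $L>0$. A number $\varepsilon\in[0,1]$ is known such that
$$\mathbb P\big(I_{\{d_{k,i}\le x\}}\ne I_{\{d_{k,j}\le x\}}\big)\le\varepsilon\qquad\text{for all } x\in\mathbb R,\ j\in\mathcal N_i. \tag{2}$$

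**Assumption 4** The graph is connected, with diameter $D$.

Hence there is $\underline a>0$ such that all entries of $\mathcal A^l$ are at least $\underline a$ for $l\ge D$.

**Remark 1** Every joint law satisfies (2) with $\varepsilon=1$, and $\varepsilon=0$ means common noise. If $d_{k,i}=d_k+\xi_{k,i}$, where $d_k$ has density at most $\overline f$ and is independent of the private terms $\xi_{k,i}$, then the probability in (2) is at most $\overline f\,\mathbb E|\xi_{k,i}-\xi_{k,j}|$.

A model with one threshold $C$, as in [4], and noises $b_i+\sigma_id_{k,i}$ with known offsets and positive gains reduces to (1). The thresholds become $C_i=(C-b_i)/\sigma_i$ and the regressors become $\varphi_{k,i}/\sigma_i$.

### 2.3 Distributed Recursive Comparison Algorithm

Under common noise, two bits differ only when the noise falls between $u_{k,i}(\theta)$ and $u_{k,j}(\theta)$. Their difference has variance of order $|\gamma_{k,ij}(\theta)|$, while its mean remains sensitive to $\theta$. Near a tie it therefore deserves a large weight.

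Let $\Pi_Q\{x\}=\arg\min_{\eta\in\Omega}\|x-\eta\|_Q$ and $\alpha=\underline f/(4nL)$.

**Algorithm 1** Start from fixed $\widehat\theta_{0,i}\in\Omega$ and $Q_{0,i}=I_m$.

1: *Estimation.* Sensor $i$ receives $(\varphi_{k,j},s_{k+1,j})$ for $j\in\mathcal N_i$ and computes
$$\zeta_{k+1,ij}=F\big(u_{k,j}(\widehat\theta_{k,i})\big)-s_{k+1,j},$$
$$w_{k,ij}=\frac{\alpha}{|\gamma_{k,ij}(\widehat\theta_{k,i})|+\varepsilon+\|\Delta_{k,ij}\|_{Q_{k,i}^{-1}}+\|Q_{k,i}\|^{-1/2}}, \tag{3}$$
$$H_{k,i}=\sum_{j\in\mathcal N_i}\big(\varphi_{k,j}\varphi_{k,j}^{\rm T}+w_{k,ij}\Delta_{k,ij}\Delta_{k,ij}^{\rm T}\big),$$
$$g_{k+1,i}=\sum_{j\in\mathcal N_i}\big(\varphi_{k,j}\zeta_{k+1,ij}+w_{k,ij}\Delta_{k,ij}(\zeta_{k+1,ii}-\zeta_{k+1,ij})\big),$$
$$\overline Q_{k+1,i}=Q_{k,i}+\underline fH_{k,i},\qquad \overline\theta_{k+1,i}=\widehat\theta_{k,i}+\overline Q_{k+1,i}^{-1}g_{k+1,i}. \tag{4}$$

2: *Fusion and projection.*
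$$Q_{k+1,i}=\sum_ja_{ij}\overline Q_{k+1,j},\qquad \widehat\theta_{k+1,i}=\Pi_{Q_{k+1,i}}\Big\{Q_{k+1,i}^{-1}\sum_ja_{ij}\overline Q_{k+1,j}\overline\theta_{k+1,j}\Big\}. \tag{5}$$

**Remark 2** The projection comes from [3] and the fusion rule from [5]. The uncertainty term $\|\Delta\|_{Q^{-1}}$ in (3) follows the variance-weighted regression of Zhou and Gu [14].

We project after fusion because a matrix-weighted mean can leave a convex set. For example, the weights $\operatorname{diag}(9,1)$ and $\operatorname{diag}(1,9)$ fuse the unit vectors $(1,0)^{\rm T}$ and $(0,1)^{\rm T}$ into $(0.9,0.9)^{\rm T}$. For this reason we do not use Lemma 1 of [4].

## 3 Main Results

Put $\widetilde\theta_{k,i}=\widehat\theta_{k,i}-\theta$. As in [4], the regret is $R_{k,i}=(\varphi_{k,i}^{\rm T}\widetilde\theta_{k,i})^2$. Define
$$r_t=2+\sum_{k<t}\|\Phi_k\|^2,\qquad \lambda_t^*=\lambda_{\min}\Big(I_m+\sum_{k\le t-D}\sum_iH_{k,i}\Big).$$
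The first result needs no excitation.

**Theorem 1** *Under Assumptions 1–4, almost surely,*
$$\sum_{k<t}\sum_iR_{k,i}=O(\log r_t),\qquad \max_i\|\widetilde\theta_{t,i}\|^2=O\Big(\frac{\log r_t}{\lambda_t^*}\Big).$$

Since $H_{k,i}\ge\varphi_{k,i}\varphi_{k,i}^{\rm T}$, the cooperative excitation condition of [4] remains sufficient for convergence. Example 1 shows that it is not necessary.

Call the regressors *diffuse* if $0\notin\Omega$ and the conditional law of $\Phi_k$ given $\mathcal H_k$ has a density bounded by one constant, for all $k$ and all histories. In that case the vector $(u_{k,i}(\eta))_{i\le n}$ and each $\gamma_{k,ij}(\eta)$, $i\ne j$, have bounded conditional densities, uniformly in $\eta\in\Omega$.

Label the sensors so that 1 and 2 are neighbors. We consider two alternative conditions, each with a constant $c_0>0$.

**Assumption 5** (Random regressors) The regressors are diffuse, and for all $k$, $\eta\in\Omega$ and $0<x\le1$,
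$$\mathbb E\big[\Delta_{k,12}\Delta_{k,12}^{\rm T}I_{\{|\gamma_{k,12}(\eta)|\le x\}}\,\big|\,\mathcal H_k\big]\ge c_0xI_m .$$

**Assumption 6** (Synchronizing feedback) For all $k$,
$$\gamma_{k,12}(\widehat\theta_{k,1})=0,\qquad \mathbb E\big[\Delta_{k,12}\Delta_{k,12}^{\rm T}\,\big|\,\mathcal H_k\big]\ge c_0I_m .$$

**Remark 3** Suppose $0<|C_1-C_2|<2\overline\varphi\min_{\eta\in\Omega}\|\eta\|$. Then each hyperplane $\{\Delta:\Delta^{\rm T}\eta=C_1-C_2\}$ cuts the ball of radius $2\overline\varphi$ in a disc. The radius of this disc and its distance from the origin are bounded below. Hence Assumption 5 holds for independent regressors uniform on the ball of radius $\overline\varphi$. Assumption 6 holds if $\Delta_{k,12}$ is drawn uniformly from the disc for $\eta=\widehat\theta_{k,1}$, with $\varphi_{k,1}=-\varphi_{k,2}=\Delta_{k,12}/2$.

Some difference between thresholds is needed. If all $C_i$ are equal and the noise is common, scaling $\theta$ preserves the order of the $u_{k,i}$. The probability of each gap $\gamma$ is then of order $|\gamma|$, and its derivative with respect to the scale is $O(|\gamma|)$. So the Fisher information per step about the length of $\theta$ is bounded.

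Define
$$\chi_{\rm R}(x)=\log(2+1/x),\qquad \chi_{\rm S}(x)=1/x .$$

**Theorem 2** *Let Assumptions 1–4 hold. Suppose that either Assumption 5 holds and $\chi=\chi_{\rm R}$, or Assumption 6 holds and $\chi=\chi_{\rm S}$. Then, for all $t\ge1$ and all $i$,*
$$\mathbb E\|\widetilde\theta_{t,i}\|^2\le\frac{K}{t\,\chi(\varepsilon+1/t)} .$$
*In particular, if $\varepsilon=0$, then $\sum_{k<t}\sum_i\mathbb ER_{k,i}$ is $O(\log\log t)$ under Assumption 5 and is bounded under Assumption 6.*

An *input law* is a specification of the conditional laws of $\Phi_k$ given $\mathcal H_k$ that does not involve $\theta$. Let $\mu_{\rm ind}$ and $\mu_{\rm com}$ be the laws of independent and of common noises with marginal $F$.

**Theorem 3** *Let Assumptions 1–3 hold, let $\mathcal B\subset\Omega$ be a ball, and suppose $\mu\ge\beta\mu_{\rm ind}$ for some $\beta\in[0,1]$. For every input law, every $t\ge1$ and every $\mathcal H_t$-measurable estimator $\check\theta_t$,*
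$$\int_{\mathcal B}\mathbb E_\theta\|\check\theta_t-\theta\|^2\,d\theta\ge\frac{c}{t\,\chi(\beta+1/t)}$$
*holds with $\chi=\chi_{\rm S}$. If the regressors are diffuse, it also holds with $\chi=\chi_{\rm R}$. The constant $c$ may depend on $\mathcal B$ but not on $\beta$.*

**Remark 4** The estimator in Theorem 3 may be centralized and may know $\mu$. Three choices of $\beta$ are of interest.

- The choice $\beta=0$ covers every joint law. Thus $1/t^2$ is a universal limit, and so is $1/(t\log t)$ for diffuse regressors.
- The law $(1-\varepsilon)\mu_{\rm com}+\varepsilon\mu_{\rm ind}$ satisfies (2) and admits $\beta=\varepsilon$. Thus Theorem 2 is minimax optimal for every $\varepsilon$.
- The choice $\beta=1$ gives the usual order $1/t$ for independent noises.

Diffuse regressors satisfy $\mathbb E[\varphi_{k,i}\varphi_{k,i}^{\rm T}|\mathcal H_k]\ge cI_m$. So the regret order $\log\log t$ is also optimal for predictors obtained by substituting an estimate of $\theta$.

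We finally determine the exact constant for common noise. Put
$$\kappa_{k,ij}(\eta)=\int_0^1f\big(xu_{k,i}(\eta)+(1-x)u_{k,j}(\eta)\big)\,dx,$$
so that $F(u_{k,i})-F(u_{k,j})=\kappa_{k,ij}\gamma_{k,ij}$. Following the usual two-step principle (see, e.g., [7]), use Algorithm 1 as a preliminary estimator and set
$$\delta_k=\frac{\log(k+2)}{\sqrt{k+2}},\qquad \omega_{k,ij}=\frac1{|\gamma_{k,ij}(\widehat\theta_{k,i})|+\delta_k},\qquad \widehat\kappa_{k,ij}=\kappa_{k,ij}(\widehat\theta_{k,i}).$$
Starting from zero, run
$$\begin{aligned}B_{k+1,l}&=\sum_ia_{li}\Big[B_{k,i}+\sum_{j\in\mathcal N_i,\,j>i}\omega_{k,ij}\widehat\kappa_{k,ij}\Delta_{k,ij}\Delta_{k,ij}^{\rm T}\Big],\\ b_{k+1,l}&=\sum_ia_{li}\Big[b_{k,i}+\sum_{j\in\mathcal N_i,\,j>i}\omega_{k,ij}\Delta_{k,ij}\big(\widehat\kappa_{k,ij}(C_i-C_j)-s_{k+1,i}+s_{k+1,j}\big)\Big].\end{aligned} \tag{6}$$
Let $\theta^*_{t,l}=B_{t,l}^{-1}b_{t,l}$ when the inverse exists, and $\theta^*_{t,l}=\widehat\theta_{t,l}$ otherwise.

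**Theorem 4** *Let Assumptions 1–5 hold with $\varepsilon=0$, and let $\theta$ be interior to $\Omega$. Suppose that each $\Phi_k$ is independent of $\mathcal H_k$ and has the same density, not depending on $\theta$ and continuous on the product of the closed balls of radius $\overline\varphi$. Then the limits*
$$J_{ij}=\lim_{x\downarrow0}\frac1{2x}\mathbb E\big[f(u_{0,i}(\theta))\Delta_{0,ij}\Delta_{0,ij}^{\rm T}I_{\{|\gamma_{0,ij}(\theta)|\le x\}}\big],\qquad i<j,$$
*exist. Let $J$ be their sum over all pairs, and $J_{\mathcal G}$ their sum over the edges. Then $J\ge J_{\mathcal G}>0$, and the following hold.*

(i) *For every sensor $l$, $\ \sqrt{t\log t}\,(\theta^*_{t,l}-\theta)\Rightarrow N(0,J_{\mathcal G}^{-1})$.*

(ii) *There are random vectors $Z_t\Rightarrow N(0,J)$ such that, for each $v\in\mathbb R^m$, the log-likelihood ratio on $\mathcal H_t$ of $\theta_t=\theta+v/\sqrt{t\log t}$ against $\theta$ equals, under $\theta$,*
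$$v^{\rm T}Z_t-\tfrac12v^{\rm T}Jv+o_P(1).$$

**Remark 5** Part (ii) is local asymptotic normality. By the Hájek–Le Cam theorem [13, 15], every estimator sequence and every bounded continuous nonnegative loss $\varrho$ with symmetric convex sublevel sets satisfy
$$\lim_{b\to\infty}\liminf_{t\to\infty}\sup_{\|v\|\le b}\mathbb E_{\theta_t}\varrho\big(\sqrt{t\log t}\,(\check\theta_t-\theta_t)\big)\ge\mathbb E\varrho\big(N(0,J^{-1})\big).$$
Thus $J^{-1}/(t\log t)$ takes the place of the Cramér–Rao bound, and (6) has the corresponding limit law on the complete graph. The information is a sum over the $n(n-1)/2$ pairs, whereas for independent noises it is a sum over the $n$ sensors.

## 4 Proofs of the Main Results

We use the notation
$$V_{k,i}=\|\widetilde\theta_{k,i}\|^2_{Q_{k,i}},\qquad \overline V_{k,i}=\|\overline\theta_{k,i}-\theta\|^2_{\overline Q_{k,i}},\qquad U_{k,i}=\widetilde\theta_{k,i}^{\rm T}H_{k,i}\widetilde\theta_{k,i},$$
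$$\ell_{k,i}=\operatorname{tr}\big(\overline Q_{k+1,i}^{-1}H_{k,i}\big)\le m/\underline f,\qquad X_k=\sum_i\|H_{k,i}\|,$$
$$\lambda_k=\min_i\lambda_{\min}(Q_{k,i}),\qquad \Lambda_k=\max_i\|Q_{k,i}\| .$$
The first lemma adapts the fusion estimates of [4, 5]. The second controls the weighted differences of bits.

**Lemma 1** *The sequence $\lambda_t\ge1$ is nondecreasing, and*
$$V_{k+1,i}\le\sum_ja_{ij}\overline V_{k+1,j}, \tag{7}$$
$$Q_{t,i}\ge I_m+\underline a\,\underline f\sum_{k\le t-D}\sum_jH_{k,j},\qquad \Lambda_{k+1}\le\Lambda_k+\underline fX_k, \tag{8}$$
$$X_k\le K\Lambda_k^{1/2}\|\Phi_k\|^2,\qquad \Lambda_t^{1/2}\le Kr_t,\qquad \sum_{k<t}\sum_i\ell_{k,i}\le K\log r_t. \tag{9}$$

*Proof* Let $z$ be the point that is projected in (5). Completing the square gives
$$\sum_ja_{ij}\overline V_{k+1,j}=\|z-\theta\|^2_{Q_{k+1,i}}+\sum_ja_{ij}\|\overline\theta_{k+1,j}-z\|^2_{\overline Q_{k+1,j}}.$$
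Projection does not increase the distance to $\theta\in\Omega$, so (7) follows.

Each $Q_{k+1,i}$ is a convex combination of the matrices $Q_{k,j}+\underline fH_{k,j}$. This gives the monotonicity of $\lambda_t$ and the bound on $\Lambda_{k+1}$. Iteration gives
$$Q_{t,i}=I_m+\underline f\sum_{k<t}\sum_j(\mathcal A^{t-k})_{ij}H_{k,j},$$
which completes (8).

The first bound in (9) follows from $w_{k,ij}\le\alpha\Lambda_k^{1/2}$. It implies $\Lambda_{k+1}^{1/2}\le\Lambda_k^{1/2}+K\|\Phi_k\|^2$, and hence the second bound. Finally, $1-x\le-\log x$ gives
$$\underline f\,\ell_{k,i}\le\log\det\overline Q_{k+1,i}-\log\det Q_{k,i}.$$
Since $\log\det$ is concave and $\mathcal A$ is doubly stochastic, $\sum_i\log\det\overline Q_{k+1,i}\le\sum_i\log\det Q_{k+1,i}$. Telescoping yields $\underline f\sum_{k<t}\sum_i\ell_{k,i}\le mn\log\Lambda_t$. ∎

**Lemma 2** *Under Assumptions 1–3,*
$$\mathbb E[\overline V_{k+1,i}|\mathcal F_k]\le V_{k,i}-\tfrac14\underline fU_{k,i}+K\ell_{k,i}, \tag{10}$$
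$$\operatorname{Var}(\overline V_{k+1,i}|\mathcal F_k)\le K(1+V_{k,i}^{1/2})U_{k,i}+K\ell_{k,i}. \tag{11}$$

*Proof* Fix $k$ and $i$, and suppress them where possible. All expectations are conditional on $\mathcal F_k$, and sums run over $j\in\mathcal N_i$. A hat denotes evaluation at $\widehat\theta_{k,i}$, and no hat denotes evaluation at $\theta$. Put
$$x_j=\varphi_j^{\rm T}\widetilde\theta,\qquad z_j=\Delta_j^{\rm T}\widetilde\theta=x_i-x_j=\gamma_j-\widehat\gamma_j,\qquad q=g^{\rm T}\overline Q^{-1}g .$$
Then $U=\sum_j(x_j^2+w_jz_j^2)$, and (4) gives
$$\overline V=V+\underline fU+2\widetilde\theta^{\rm T}g+q. \tag{12}$$

Since $\widehat\theta\in\Omega$, the mean value theorem gives $x_j\mathbb E\zeta_j\le-\underline fx_j^2$. Also,
$$\mathbb E(\zeta_i-\zeta_j)=\widehat\kappa_j\widehat\gamma_j-\kappa_j\gamma_j=-\kappa_jz_j+(\widehat\kappa_j-\kappa_j)\widehat\gamma_j .$$
Here $\kappa_j\ge\underline f$, $\ |\widehat\kappa_j-\kappa_j|\le L(|x_i|+|x_j|)/2$ and $w_j|\widehat\gamma_j|\le\alpha$. Consequently,
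$$\mathbb E\,\widetilde\theta^{\rm T}g\le-\underline fU+\alpha L\sum_{j\ne i}(x_i^2+x_j^2)\le-\tfrac34\underline fU. \tag{13}$$

By (2), $\mathbb P(s_i\ne s_j)\le\varepsilon+\overline f|\gamma_j|$. As $|\zeta_i-\zeta_j|\le2$, we obtain
$$w_j\mathbb E(\zeta_i-\zeta_j)^2\le2w_j\big(\overline f|\widehat\gamma_j|+\varepsilon+\overline f|\gamma_j|\big)\le K(1+w_j|z_j|). \tag{14}$$

Let $p_j=\|\Delta_j\|^2_{\overline Q^{-1}}$. Then $\ell=\sum_j(\|\varphi_j\|^2_{\overline Q^{-1}}+w_jp_j)$, and (3) gives $w_j\sqrt{p_j}\le\alpha$. Therefore
$$q\le2n\sum_j\Big(\|\varphi_j\|^2_{\overline Q^{-1}}+w_j^2p_j(\zeta_i-\zeta_j)^2\Big)\le K .$$
Using (14), the bound $w_j^2p_j|z_j|\le\alpha\sqrt{w_jp_j}\,\sqrt{w_j}|z_j|$, and the Cauchy–Schwarz inequality, we get
$$\mathbb Eq\le K\ell+K\sqrt{\ell U}\le K\ell+\tfrac14\underline fU .$$
Together with (12) and (13), this proves (10).

For (11), note that $w_j|z_j|\le w_j\|\Delta_j\|_{Q^{-1}}\sqrt V\le\alpha\sqrt V$. Hence (14) gives $\mathbb E(\widetilde\theta^{\rm T}g)^2\le K(1+\sqrt V)U$. Moreover, $\mathbb Eq^2\le K\mathbb Eq\le K(\ell+U)$. Now (11) follows from (12). ∎

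### 4.1 Proof of Theorem 1

Put $V_k=\sum_iV_{k,i}$ and $U_k=\sum_iU_{k,i}$. Let $M_t$ be the martingale with $M_0=0$ and increments $\sum_i(\overline V_{k+1,i}-\mathbb E[\overline V_{k+1,i}|\mathcal F_k])$. By (7), (9) and (10),
$$V_t+\tfrac14\underline f\sum_{k<t}U_k\le K\log r_t+M_t. \tag{15}$$

Define the nondecreasing sequence
$$\Xi_t=\max_{k\le t}V_k+\sum_{k<t}U_k+\log r_t .$$
By (11), the predictable variation satisfies $\langle M\rangle_t\le K\Xi_t^{3/2}$. The strong law for square-integrable martingales gives $M_t=O((1+\langle M\rangle_t)^{3/5})$ almost surely. Thus (15) implies
$$\Xi_t\le K\log r_t+O(\Xi_t^{9/10}),$$
and so $\Xi_t=O(\log r_t)$ almost surely.

Both claims follow, since $R_{k,i}\le U_{k,i}$ and, by (8), $V_{t,i}\ge c\lambda_t^*\|\widetilde\theta_{t,i}\|^2$. ∎

### 4.2 Proof of Theorem 2

Write $h_t=\chi(\varepsilon+1/t)$. Both functions $\chi$ are decreasing and satisfy
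$$\chi(ax)\le\chi(x)/a,\qquad 0<a\le1. \tag{16}$$
Hence $h_t$ is nondecreasing, $h_{2t}\le2h_t$ and $1/2\le h_t\le2t$. In the case $\chi=\chi_{\rm R}$ we also have
$$\chi_{\rm R}(\varepsilon+t^{-1/4})\ge h_t/8, \tag{17}$$
because $\varepsilon+t^{-1/4}\le2(\varepsilon+1/t)^{1/4}$ and $\chi_{\rm R}(x^{1/4})\ge\chi_{\rm R}(x)/4$.

*Step 1: information gained in one step.* For $0<y\le3$ put
$$Y_k(y)=\frac{\Delta_{k,12}\Delta_{k,12}^{\rm T}}{|\gamma_{k,12}(\widehat\theta_{k,1})|+y}.$$
We claim that
$$\mathbb E[Y_k(y)|\mathcal H_k]\ge c\chi(y)I_m,\qquad\text{and}\qquad H_{k,1}\ge cY_k(y)\ \text{ if }\ y\ge\varepsilon+\lambda_k^{-1/2}. \tag{18}$$
The second inequality follows from (3). The first is immediate under Assumption 6. Under Assumption 5, the identity $1/(|\gamma|+y)=\int_{|\gamma|}^\infty(x+y)^{-2}dx$ gives the lower bound
$$c_0\int_0^1x(x+y)^{-2}dx\,I_m\ge c\chi_{\rm R}(y)I_m .$$

Next, (9) gives $\Lambda_k\le Kk^2$ for $k\ge1$, so
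$$w_{k,ij}\le\frac{K}{|\gamma_{k,ij}(\widehat\theta_{k,i})|+\varepsilon+1/k}.$$
Under Assumption 6 this yields $X_k\le Kh_k$. Under Assumption 5 we integrate against the bounded conditional density of $\gamma_{k,ij}$. In both cases,
$$\mathbb E[X_k|\mathcal H_k]\le Kh_k. \tag{19}$$

*Step 2: growth of the information matrices.* We show that, for suitable constants, the event
$$G_t=\{cth_t\le\lambda_t\le\Lambda_t\le Kth_t\}\in\mathcal H_t$$
satisfies
$$\mathbb P(G_t^c)\le Kt^{-2}. \tag{20}$$
It suffices to consider large $t$.

Under Assumption 6, the upper bound on $\Lambda_t$ always holds by (8).

Under Assumption 5, put $X_k'=X_kI_{\{\Lambda_k\le t^{3/2}\}}$ for $k<t$. By (9) and (19), these variables are at most $B=Kt^{3/4}$ and have conditional means at most $b=Kh_t$. Since $\mathbb E[\exp(X_k'/B)|\mathcal H_k]\le\exp(2b/B)$,
$$\mathbb P\Big(\sum_{k<t}X_k'>3tb\Big)\le\exp(-tb/B)\le\exp(-ct^{1/4}).$$
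For large $t$ we have $1+3\underline ftb\le t^{3/2}$. Outside the exceptional event, induction in (8) therefore gives $\Lambda_k\le1+3\underline ftb$ for all $k\le t$.

For the lower bound, let $T\ge2D$. Take
$$y=\varepsilon+\lambda_T^{-1/2}+T^{-1/4}\ \text{ under Assumption 5},\qquad y=\varepsilon+\lambda_T^{-1/2}\ \text{ under Assumption 6}.$$
In both cases $y$ is $\mathcal H_T$-measurable, $y\chi(y)\ge cT^{-1/4}$, and $\|yY_k(y)\|\le4\overline\varphi^2$. Apply Azuma's inequality to the entries of
$$\sum_{k=T}^{2T-D}y\big(Y_k(y)-\mathbb E[Y_k(y)|\mathcal H_k]\big),$$
with deviation a small multiple of $T^{3/4}$. By (18), (8) and the monotonicity of $\lambda_k$,
$$\lambda_{2T}\ge cT\chi(y)\quad\text{except with probability } K\exp(-c\sqrt T). \tag{21}$$

Under Assumption 5, take $T=\lfloor t/4\rfloor$. One application of (21) gives $\lambda_{2T}\ge cT$. A second application, at $2T$, gives $\lambda_{4T}\ge cTh_T$ by (16) and (17). Thus $\lambda_t\ge cth_t$.

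Under Assumption 6, put $x_T=\min\{1,\lambda_T/(Th_T)\}$. Here $h_T\le T$ and $\varepsilon\le1/h_T$, so $y\le2/(h_T\sqrt{x_T})$. Then (21) gives $x_{2T}\ge c_1\sqrt{x_T}$ for a constant $c_1\le1$.

Iterate this from the smallest power of two $T_0\ge\sqrt t$ to the largest power of two $T_1\le t$. Since $x_{T_0}\ge t^{-2}$ and $T_1/T_0\ge\sqrt t/4$,
$$x_{T_1}\ge c_1^2\,x_{T_0}^{T_0/T_1}\ge c_1^2\,t^{-8/\sqrt t}\ge c .$$
Again $\lambda_t\ge cth_t$. The exceptional probabilities sum to at most $K(\log t)\exp(-ct^{1/4})$, which proves (20).

*Step 3: contraction.* Let $\nu_{k,i}=\mathbb EV_{k,i}$ and $k\ge1$. On $G_k$ we have $\chi(\varepsilon+\lambda_k^{-1/2})\ge ch_k$. This follows from (17) under Assumption 5, and from $(kh_k)^{-1/2}\le\varepsilon+1/k$ under Assumption 6. Hence, by (18), on $G_k$,
$$\mathbb E[U_{k,1}|\mathcal H_k]\ge ch_k\|\widetilde\theta_{k,1}\|^2\ge cV_{k,1}/k .$$
Since $V_{k,1}\le Kk^2$ always, (20) gives $\mathbb EU_{k,1}\ge c\nu_{k,1}/k-K/k$.

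Also $\ell_{k,i}\le\min\{m/\underline f,\ mX_k/\lambda_k\}$, so (19) and (20) give $\mathbb E\ell_{k,i}\le K/k$. By (7) and (10), for some $c_2\in(0,1]$,
$$\nu_{k+1,i}\le\sum_ja_{ij}\Big(1-\frac{c_2}kI_{\{j=1\}}\Big)\nu_{k,j}+\frac Kk .$$
Apply this $D$ times, retaining the negative term only in the first step. For $\nu_k^*=\max_i\nu_{k,i}$ we obtain
$$\nu^*_{k+D}\le(1-c_2\underline a/k)\,\nu^*_k+KD/k .$$
By induction, $\nu_k^*\le\max\{\nu_1^*,\dots,\nu_D^*,KD/(c_2\underline a)\}$ for all $k\ge1$. Therefore
$$\mathbb E\|\widetilde\theta_{t,i}\|^2\le\frac{\nu_t^*}{cth_t}+K\mathbb P(G_t^c)\le\frac K{th_t}.$$
The regret bounds follow by summation. ∎

### 4.3 Proof of Theorem 3

For $s\in\{0,1\}^n$ and $u\in\mathbb R^n$, define
$$p_s(u)=\mu\{d:I_{\{d_i\le u_i\}}=s_i\text{ for all }i\},\qquad \operatorname{Hel}^2(u,u')=\sum_s\big(\sqrt{p_s(u)}-\sqrt{p_s(u')}\big)^2 .$$
Whatever $\mu$ is, $p_s$ is $\overline f$-Lipschitz in each coordinate. It is nondecreasing in $u_i$ if $s_i=1$, and nonincreasing otherwise.

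Let $u,u'\in\mathcal I^n$ with $\|u-u'\|_\infty\le\tau$. Take $\tau$ below a fixed constant, so that $F$ stays away from 0 and 1 on the $\tau$-neighborhood of $\mathcal I$. For fixed $s$ put
$$\sigma=(2s_i-1)_{i\le n},\qquad p^\pm=p_s(u\pm\tau\sigma),\qquad \delta=2n\overline f\tau .$$
Both $p_s(u)$ and $p_s(u')$ lie in $[p^-,p^+]$, and $c\beta\le p^-\le p^+\le p^-+\delta$. If $p^+>0$, then $(p^+-p^-)/p^+\le\min\{1,\delta/p^+\}\le2\delta/(p^++\delta)$. Hence in all cases
$$\big(\sqrt{p_s(u)}-\sqrt{p_s(u')}\big)^2\le\frac{2\delta(p^+-p^-)}{p^++\delta}\le2\delta\log\frac{p^++\delta}{p^-+\delta}. \tag{22}$$
The middle expression is at most $K\tau^2\chi_{\rm S}(\beta+\tau)$.

The last expression in (22) does not depend on $u'$. Its integral over $u\in\mathcal I^n$ is $2\delta$ times the difference of the integrals of $\log(p_s+\delta)$ over the cubes $\mathcal I^n\pm\tau\sigma$. The common part of the cubes cancels. The remaining parts have equal volumes, at most $K\tau$, and the oscillation of the integrand is at most
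$$\log\frac{1+\delta}{c\beta+\delta}\le K\chi_{\rm R}(\beta+\tau).$$
So the integral is at most $K\tau^2\chi_{\rm R}(\beta+\tau)$.

For diffuse regressors, $u_k(\theta)=(u_{k,i}(\theta))_{i\le n}$ has a bounded conditional density. Thus, in both cases of the theorem, $\|\theta-\theta'\|=\tau/\overline\varphi$ implies
$$\mathbb E\big[\operatorname{Hel}^2(u_k(\theta),u_k(\theta'))\,\big|\,\mathcal H_k\big]\le K\tau^2\chi(\beta+\tau) \tag{23}$$
for every history.

Put $h=\chi(\beta+1/t)$ and $\tau=\rho(th)^{-1/2}$, where $\rho\in(0,1]$ is a small constant. Since $\tau\ge\rho/(2t)$, (16) shows that the right side of (23) is at most $K\rho/t$.

The input law is the same under $\theta$ and $\theta'$. Successive conditioning therefore shows that the Hellinger affinity of the two laws on $\mathcal H_t$ is at least $(1-K\rho/t)^t\ge1/2$ for small $\rho$. By the Cauchy–Schwarz inequality, $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge1/8$. It follows that
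$$\mathbb E_\theta\|\check\theta_t-\theta\|^2+\mathbb E_{\theta'}\|\check\theta_t-\theta'\|^2\ge\frac{\|\theta-\theta'\|^2}{16}\ge\frac c{th}.$$
Fix the vector $\theta'-\theta$ and integrate over $\theta$ in the ball concentric with $\mathcal B$ and of half its radius. For small $\rho$ both points remain in $\mathcal B$, and the theorem follows. ∎

### 4.4 Proof of Theorem 4

Write $e=(i,j)$, $i<j$, for a pair of sensors, and omit time indices where possible.

Integrating $f(u_i(\eta))\Delta_e\Delta_e^{\rm T}$ against the density of $\Phi$ over the hyperplanes $\{\gamma_e(\eta)=x\}$ gives a matrix density $M_e(\eta,x)$ such that
$$\mathbb E\big[f(u_i(\eta))\Delta_e\Delta_e^{\rm T}\psi(\gamma_e(\eta))\big]=\int M_e(\eta,x)\psi(x)\,dx$$
for bounded measurable $\psi$. This density is bounded and has bounded support in $x$. Each hyperplane meets the boundary of the product of balls in a null set, so $M_e$ is jointly continuous by dominated convergence. Hence $J_e=M_e(\theta,0)$ exists, and Assumption 5 gives $J_{12}\ge\frac12\underline fc_0I_m$.

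Let $\psi_\delta(x)$ be any one of
$$\frac1{|x|+\delta},\qquad\frac{|x|}{(|x|+\delta)^2},\qquad\frac{I_{\{|x|>\delta\}}}{|x|}.$$
By continuity, as $\eta\to\theta$ and $\delta\to0$,
$$\mathbb E\big[f(u_i(\eta))\Delta_e\Delta_e^{\rm T}\psi_\delta(\gamma_e(\eta))\big]=(2J_e+o(1))\log(1/\delta). \tag{24}$$
Replacing $f(u_i)$ by $\kappa_e=f(u_i)+O(|\gamma_e|)$ changes the left side by $O(1)$.

From now on $\gamma_e$ and $\kappa_e$ are evaluated at $\theta$. For $e\ne e'$, the pair $(\gamma_e,\gamma_{e'})$ has a bounded density with bounded support. Thus
$$\mathbb E|\gamma_e\gamma_{e'}|^{-1/2}<\infty. \tag{25}$$

*Proof of* (i). Section 4.1 gives $V_k=O(\log k)$. By (20) and the Borel–Cantelli lemma, $\lambda_k\ge ck\log k$ eventually. Therefore
$$\|\widetilde\theta_{k,i}\|=O(k^{-1/2})=o(\delta_k)\quad\text{a.s.}$$
In particular, $\omega_{k,e}=(1+o(1))/(|\gamma_e|+\delta_k)$, uniformly in the value of $\Phi_k$.

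The increments in (6) are $O(1/\delta_k)$, and the powers of $\mathcal A$ converge geometrically to the averaging matrix. With $z_e=s_{k+1,i}-s_{k+1,j}$, and sums over edges, we get
$$nB_{t,l}=\sum_{k<t}\sum_e\omega_e\widehat\kappa_e\Delta_e\Delta_e^{\rm T}+O(\sqrt t),$$
$$n(b_{t,l}-B_{t,l}\theta)=\sum_{k<t}\xi_{k+1}+\sum_{k<t}\sum_e\omega_e\Delta_e(\widehat\kappa_e-\kappa_e)\gamma_e+O(\sqrt t),$$
where $\xi_{k+1}=\sum_e\omega_e\Delta_e(\kappa_e\gamma_e-z_e)$.

In the first display, the $k$th increment has $\mathcal H_k$-conditional mean $(J_{\mathcal G}+o(1))\log k$ by (24). Its second moment is $O(1/\delta_k)$. Hence $nB_{t,l}/(t\log t)\to J_{\mathcal G}$ in probability.

In the second display, $\omega_e|\gamma_e|=O(1)$ and $\widehat\kappa_e-\kappa_e=O(k^{-1/2})$. So the double sum is $O(\sqrt t)$ almost surely.

Under common noise,
$$\mathbb E[z_e|\mathcal F_k]=\kappa_e\gamma_e,\qquad \operatorname{Var}(z_e|\mathcal F_k)=\kappa_e|\gamma_e|-\kappa_e^2\gamma_e^2 .$$
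Thus $\xi_{k+1}$ is a martingale difference. The conditional covariance of $z_e$ and $z_{e'}$ is at most $\overline f|\gamma_e\gamma_{e'}|^{1/2}$ in absolute value. By (25), distinct edges contribute only $O(1)$ to $\mathbb E[\xi_{k+1}\xi_{k+1}^{\rm T}|\mathcal H_k]$. By (24), this matrix equals $(J_{\mathcal G}+o(1))\log k$ almost surely.

Finally, $\max_{k<t}\|\xi_{k+1}\|=o(\sqrt{t\log t})$ deterministically, so the Lindeberg condition holds. The martingale central limit theorem [16, Corollary 3.1] gives
$$(t\log t)^{-1/2}\sum_{k<t}\xi_{k+1}\Rightarrow N(0,J_{\mathcal G}),$$
and (i) follows.

*Proof of* (ii). The observations $(\Phi_k,S_{k+1})$ are i.i.d. Fix $v$, and allow the constants to depend on it. Put
$$\tau=(t\log t)^{-1/2},\qquad\delta=t^{-1/2},\qquad\Gamma=\min_e|\gamma_e|,$$
where $e$ now runs over all pairs. The variable $\Gamma$ is bounded and has a bounded density.

Given $\Phi$, order the $u_i$. The vector $S$ takes $n+1$ values, with probabilities
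$$F(u_{(1)}),\quad F(u_{(2)})-F(u_{(1)}),\quad\dots,\quad1-F(u_{(n)}).$$
Write $p_s(\eta)$ for the conditional probability of $s$ under $\eta$.

If $\Gamma>4\overline\varphi\|v\|\tau$, the order is constant on the segment from $\theta$ to $\theta_t$. On that segment the $n+1$ probabilities are at least $c\Gamma$ and have bounded Lipschitz gradients. Hence the squared Hellinger distance is at most $K\tau^2/\Gamma$, and the first-order Taylor remainder of each $\sqrt{p_s}$ is at most $K\tau^2\Gamma^{-3/2}$.

By (22), the squared Hellinger distance is also always at most $K\tau$. It is therefore at most $K\tau^2/(\Gamma+\tau)$ for every $\Gamma$.

Define the truncated score
$$W=\tau v^{\rm T}\nabla\log p_S(\theta)\,I_{\{\Gamma>\delta\}},$$
and let $W_s$ be its value at $S=s$, with $W_s=0$ if $p_s(\theta)=0$. Then $\mathbb EW=0$ and $|W|\le K\tau/\delta\to0$. Splitting at $\Gamma=\delta$ gives
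$$t\,\mathbb E\sum_s\Big(\sqrt{p_s(\theta_t)}-(1+\tfrac12W_s)\sqrt{p_s(\theta)}\Big)^2\le Kt\Big(\frac{\tau^4}{\delta^2}+\tau^2\log\Big(1+\frac\delta\tau\Big)\Big)\to0. \tag{26}$$

Call a pair consecutive if its two $u_i$ are adjacent in the ordering. Since $f$ is Lipschitz,
$$\sum_{s:\,p_s>0}\frac{\nabla p_s\nabla p_s^{\rm T}}{p_s}=\sum_{e\text{ consecutive}}\frac{f(u_i)\Delta_e\Delta_e^{\rm T}}{|\gamma_e|}+O(1).$$
The events $\{e\text{ consecutive},\ \Gamma>\delta\}$ and $\{|\gamma_e|>\delta\}$ differ only where some $e'\ne e$ has $|\gamma_{e'}|\le|\gamma_e|$. There $1/|\gamma_e|\le|\gamma_e\gamma_{e'}|^{-1/2}$. So (24) and (25) give
$$t\,\mathbb EW^2\to v^{\rm T}Jv. \tag{27}$$

Let $W^{(k)}$ and $A^{(k)}$ be the values of $W$ and of $\sqrt{p_S(\theta_t)/p_S(\theta)}-1$ at observation $k$. The sum $\sum_{k<t}W^{(k)}$ is linear in $v$, so it equals $v^{\rm T}Z_t$ for a vector $Z_t$. By (27) and the Lindeberg theorem, $Z_t\Rightarrow N(0,J)$.

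The quantity $-2\mathbb EA^{(k)}$ is the mean squared Hellinger distance. Thus (26) and (27) imply
$$2t\,\mathbb EA^{(k)}\to-\tfrac14v^{\rm T}Jv,\qquad t\,\mathbb E\big(A^{(k)}-\tfrac12W^{(k)}\big)^2\to0 .$$
It follows that $\max_{k<t}|A^{(k)}|=o_P(1)$, and that
$$2\sum_{k<t}A^{(k)}=v^{\rm T}Z_t-\tfrac14v^{\rm T}Jv+o_P(1),\qquad \sum_{k<t}(A^{(k)})^2=\tfrac14v^{\rm T}Jv+o_P(1).$$
Expanding the log-likelihood ratio $2\sum_{k<t}\log(1+A^{(k)})$ proves (ii). ∎

## 5 Examples

**Example 1** (Identification with bounded excitation) Let $n=m=2$, $C_1=C_2$, and
$$\varphi_{k,1}=(1,0)^{\rm T},\qquad\varphi_{k,2}=\big(1,(k+1)^{-2/3}\big)^{\rm T}.$$
The smallest eigenvalue of the network Gram matrix is bounded.

Suppose first that the noises are independent, and take two parameters that differ only in the second coordinate. Their Bernoulli probabilities stay away from 0 and 1 and have square-summable differences. By Kakutani's theorem the two laws of the data are equivalent, so no consistent estimator exists.

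Now let the noise be common, and take $\varepsilon=0$. Since $\|Q_{k,1}\|\ge ck$, (3) gives $w_{k,12}\ge ck^{1/2}$. Hence $\lambda_t^*\ge ct^{1/6}$, and Theorem 1 gives
$$\|\widetilde\theta_{t,i}\|^2=O(t^{-1/6}\log t)\quad\text{a.s.}$$
Thus the joint noise law can decide whether identification is possible at all.

**Example 2** (An explicit constant) Let $m=1$, $n=2$, $\Omega=[3/4,2]$, $\theta=1$ and $C_1=-C_2=1/2$. Let the regressors be independent and uniform on $[-1,1]$, and let $F$ be uniform on $[-4,4]$.

For independent noises, the Fisher information per step is
$$\sum_{i=1}^2\mathbb E\frac{\varphi_i^2}{16-u_i^2}<\frac1{20},$$
so the Cramér–Rao bound exceeds $20/t$.

For common noise, a tie occurs at $\Delta=1$, where $\Delta$ has density $1/4$. Hence $J=1/32$, and the estimator defined by (6) has asymptotic variance $32/(t\log t)$.

If instead the inputs are $\varphi_{k,1}=-\varphi_{k,2}=1/(2\widehat\theta_{k,1})$, then Assumption 6 holds. Under common noise, Algorithm 1 then has mean square error $O(t^{-2})$ and finite expected total regret.

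## 6 Concluding Remarks

Under Assumptions 1–4, dependence among sensor noises can change the order of the identification error, but only by a limited amount. No joint law allows a mean square error of smaller order than $1/(t\log t)$ for diffuse regressors, or than $1/t^2$ for arbitrary feedback. Under common noise and the stated richness conditions, one distributed recursion attains both orders. Accurate sensors with common noise would observe $\Delta_{k,ij}^{\rm T}\theta$ exactly, so in this setting quantization costs more than a constant factor.

The algorithm needs a valid bound $\varepsilon$, and the optimal limit law was obtained for common noise on the complete graph. Learning $\varepsilon$ online, and finding exact constants under synchronizing feedback, are left for further work.
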